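# SHORT CHAINS OF THOUGHT REVEAL WHAT THEY USE: MONITORING CONSTANT-PRECISION TRANSFORMERS ON RANDOM INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monitoring the Chain-of-Thought (CoT) of a language model rests on the hope that a model which needs its CoT cannot conceal what it does there. Necessity alone gives no such guarantee, since the model may write in code. We prove an unconditional guarantee based on *length*. It applies to every transformer of constant depth, constant precision and polynomial embedding size, with sampled or greedy decoding, when the prompt consists of $n$ independent random bits. From the prompt and one trace of $T$ tokens, a polynomial-size, constant-depth monitor that knows the weights extracts $T^{1+\varepsilon}\,\mathrm{polylog}(n)$ input positions that account for the reasoning. Every small edit that affects the trace touches these positions, and with high probability a random $n^{-\delta}$ fraction of the others can be rewritten arbitrarily with no effect. Two consequences follow in this model. First, a multi-hop task solvable in $n^{o(1)}$ steps needs $n^{1-o(1)}$ steps if the CoT must be zero-knowledge with constant-depth monitors and simulators. Second, $k$-CLIQUE on $N$ vertices needs $N^{2-o(1)}$ steps whenever $k\to\infty$ and $k\le N^{o(1)}$, even with sampling and arbitrary tools that read the CoT. For polylogarithmic $k$, average sensitivity can give only a polylogarithmic bound.

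## 1 INTRODUCTION

Chain of thought lets a transformer perform serial computations that do not fit in one forward pass (Li et al., 2024). These computations pass through visible tokens, so CoT is also a candidate tool for overseeing models (Korbak et al., 2025). The usual argument is that a model which *needs* its CoT will struggle to evade a monitor (Emmons et al., 2025; Brown-Cohen et al., 2026). However, monitoring can fail in experiments even when CoT is necessary (Bürger et al., 2026), and cryptography suggests ways to make a trace unintelligible (Karchmer, 2026).

Anonymous (2026) takes monitoring as a motivation for the complexity theory of probabilistic transformers. That paper introduces the classes $\mathsf{BPCoT}[T(n),d(n)]$ and shows that functions of high average sensitivity need long traces even under sampling. Such results say how much a model must write. They leave open what anyone can read. Is there something that a monitor can recover from the trace of *every* model, including one built to evade it?

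We show that there is. We work in the same constant-depth, constant-precision model, with prompts made of independent random binary facts. The monitor is a polynomial-size, constant-depth circuit. It knows the weights and may be larger than the model, but it has no CoT of its own. From the facts and a trace of $T$ tokens, it finds a set $J$ of about $T$ facts that accounts for the trace (Theorem 3.1). Precisely, every edit of the prompt that changes any next-token distribution along the trace either touches $J$ or contains one of $n^A$ listed sets of $c$ facts. Here $c$ is any constant and $A$ does not depend on $c$, so a scattered edit almost never contains a listed set.

The theorem has three uses.

1. **Identifying evidence.** The monitor finds the facts on which the answer depends, even when a bounded number of redundant witnesses makes every single fact dispensable. A random $n^{-\delta}$ fraction of the remaining facts can be rewritten freely (Section 3).
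2. **Decoding intermediate steps.** On pointer chasing, the monitor recovers the hops up to a list of size about $T$. No constant-depth circuit can do this from the input and the answer. Hiding the hops from constant-depth monitors therefore raises the length from $n^{o(1)}$ to $n^{1-o(1)}$ (Section 4).
3. **Lower bounds beyond sensitivity.** For $k\to\infty$ with $k\le N^{o(1)}$, deciding $k$-CLIQUE takes almost as many steps as copying the graph (Section 5). This addresses two questions of Anonymous (2026), on further lower bound techniques under sampling and on tool calls.

The guarantee concerns which facts the reasoning uses. It does not say what is computed from them, and a model can spend tokens to add decoys to $J$. It is informative when the trace is shorter than the prompt.

**Related work** Sensitivity bounds for CoT are due to Chen et al. (2026) and, with sampling, Anonymous (2026). For edits of a single fact, our theorem is a constructive relative of those bounds, and Section 4 needs only that case. The main difficulty is to handle edits of every size with one set $J$. Our treatment of tools follows the compression games of Chattopadhyay & Santhanam (2012).

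Karchmer (2026) studies zero-knowledge CoT. The related leakage-tolerant circuits of Ishai & Song (2024) were constructed against $\mathsf{AC}^0$ leakage by Ma & Song (2026). A circuit compiler pays for reading the whole input. We show that hiding can require this cost even when solving the task does not.

The closest structural results are the multi-switching lemma (Håstad, 2014) and presampling (Unruh, 2007; Coretti et al., 2018). In the first, the exceptional coordinates depend on the random restriction and are found sequentially. The second concerns query algorithms with advice and does not compute the coordinates efficiently. Our set $J$ is chosen before the edit and is computed in constant depth. The proof borrows the deletion method (Rödl & Ruciński, 1995), the fan-in-two induction of Rossman (2008), and peeling by degree thresholds (Parnas & Ron, 2007). For circuits without CoT, the clique lower bounds are due to Rossman (2008) and Chen & Flum (2016).

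## 2 NOTATION AND PRELIMINARIES

Logarithms are in base 2. Circuits and transformers are nonuniform, and asymptotic statements hold for all sufficiently large $n$.

### 2.1 Transformers

**Model** We use the model of Li et al. (2024) and Anonymous (2026). A family $\{\mathsf{TF}_n\}$ has a fixed alphabet $\Sigma$, constant depth, constant precision and polynomial embedding size. Given the tape $\alpha$, it computes a distribution $p(\cdot\mid\alpha)$, described by $O(1)$ bits. It then appends either a sampled token or the most likely one. It halts with a decision token within $T=T(n)\le\mathsf{poly}(n)$ steps.

**Theorem 2.1** (Li et al., 2024, proof of Theorem 3.1, and Theorem 3.8)**.** *The bits of $p(\cdot\mid\alpha)$ are computable from $\alpha$ in $\mathsf{AC}^0$. Conversely, a circuit of $T$ gates, each computing a function from a fixed $\mathsf{AC}^0$ family, can be evaluated by a deterministic transformer in $O(T)$ steps.*

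**Tools and traces** We allow a *tool*, which is an arbitrary function of the part of the tape after the prompt. Its reply, possibly empty, is appended after each step. The tape must remain of polynomial length, and $T$ counts only the tokens written by the transformer.

The *trace* is the part of the tape after the prompt, with the replies marked. We write $Y(x)$ for the random trace on prompt $x$. A *possible trace* is one formed from at most $T$ arbitrary tokens and the replies to them. There are $2^{O(T)}$ possible traces.

**Definition 2.1** (Source)**.** A *source* consists of $m\le n$ independent random bits $z=(z_1,\dots,z_m)$, called *facts*, and an $\mathsf{AC}^0$ map $z\mapsto x(z)\in\Sigma^n$ that produces the prompt. We require $\eta\le\Pr[z_i=1]\le1-\eta$ for all $i$, where $\eta\ge n^{-o(1)}$. We put $\Lambda=(\log n)/\eta$.

The basic example is a uniform input, with $x(z)=z$ and $\Lambda=2\log n$. Another is an arbitrary fixed binary prompt with each bit flipped with probability $\eta$. A fact may also select between two versions of a passage, or be repeated throughout the prompt.

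An *edit* is a set $W\subseteq[m]$, and $z^W$ denotes $z$ with the facts in $W$ flipped.

### 2.2 Boolean circuits

A set $S$ is *sensitive* for a function $h$ at $z$ if $h(z^S)\ne h(z)$. The random restriction $R_p$ leaves each variable free with probability $p$ and otherwise fixes it to a uniform bit. We write $\mathrm{DT}$ for decision-tree depth. We use three known results.

**Theorem 2.2** (Rossman, 2019; Harsha et al., 2023)**.** *If $h$ has a circuit of constant depth $d$ and size $s\ge2$, then $\Pr[\mathrm{DT}(h|_{R_p})\ge j]\le(p\kappa)^j$ for all $p$ and all integers $j\ge1$, where $\kappa=O(\log s)^d$.*

**Theorem 2.3** (Approximate counting; Stockmeyer, 1983; Ajtai & Ben-Or, 1984)**.** *For every $\tau=\tau(n)>0$, an $\mathsf{AC}^0$ circuit on $\mathsf{poly}(n)$ bits can accept when at least $2\tau$ of them equal 1 and reject when at most $\tau$ do.*

**Theorem 2.4** (Erdős & Rado, 1960)**.** *Among more than $j!\,(k-1)^j$ distinct sets of size $j$, some $k$ form a sunflower: all their pairwise intersections equal one common core.*

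## 3 EXPLANATIONS OF BOUNDED CoT

**Definition 3.1** (Affecting a trace)**.** Let $y$ be a possible trace. Its *profile* $P(z,y)$ is the list of distributions $p(\cdot\mid x(z)\,y_{<j})$, where $j$ ranges over the positions of $y$ written by the transformer. An edit $W$ *affects* $y$ at $z$ if $P(z^W,y)\ne P(z,y)$.

An edit can change the behavior of the model only by affecting its traces.

**Proposition 3.1.** For all $z$ and $W$, the total variation distance between $Y(x(z))$ and $Y(x(z^W))$ is at most $\Pr_{y\sim Y(x(z))}[W\text{ affects }y]$.

*Proof.* If $W$ does not affect $y$, then $y$ has the same probability under both prompts. Every other $y$ contributes at most $\Pr[y\mid z]$ to the distance $\sum_y\max\{0,\Pr[y\mid z]-\Pr[y\mid z^W]\}$. □

**Definition 3.2** (Explanation)**.** An *explanation of order $c$* for $(z,y)$ consists of a set $J\subseteq[m]$ and a family $\mathcal F$ of $c$-element subsets of $[m]$, such that every edit that affects $y$ at $z$ meets $J$ or contains a member of $\mathcal F$.

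**Theorem 3.1** (Monitoring theorem)**.** *Fix a transformer family as in Section 2.1, with any tool, and a source. There is a constant $A$ with the following property. For every integer $c\ge2$ and every $\varepsilon>0$, there are a constant $C$ and an $\mathsf{AC}^0$ family $\mathsf{Mon}$ such that, with probability at least $1-n^{-T}$ over $z$, the following hold for every possible trace $y$.*

1. *$\mathsf{Mon}(z,y)$ outputs an explanation $(J,\mathcal F)$ of order $c$ with*
$$|J|\le T^{1+\varepsilon}\Lambda^C\qquad\text{and}\qquad|\mathcal F|\le n^A.$$
2. *There exists an explanation of order $c$ with $|J|\le T\Lambda^C$ and $|\mathcal F|\le n^A$.*

Sets are output as indicator vectors. We call $z$ *typical* if both conclusions hold.

*Proof Sketch.* Once $y$ is written, one $\mathsf{AC}^0$ circuit checks its whole profile. For fixed $y$ and random $z$, no gate of this circuit is likely to have many disjoint small sensitive sets. The model chooses $y$ after seeing $z$, and so it can create such gates. But $y$ carries only $O(T)$ bits, and we show that deleting $T\Lambda^{O(1)}$ facts repairs all gates at once. After this deletion, the small edits that matter to a gate lie in a small set attached to that gate. An induction through the circuit extends this to large edits that meet each such set in fewer than $c$ facts. Finally, a constant number of rounds of approximate counting finds a slightly larger deletion set. The complete proof is in Appendix A. □

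Below, $J$ is the set output by the monitor. We first show that $J$ suffices to preserve the reasoning under large edits.

**Corollary 3.1.** Let $\delta>0$ and $c\ge(A+1)/\delta$. Fix a typical $z$ and a possible trace $y$, and select each fact independently with probability $n^{-\delta}$. With probability at least $1-1/n$, *every* rewriting of the selected facts outside $J$ leaves all next-token distributions along $y$ unchanged.

*Proof.* The selected set contains a member of $\mathcal F$ with probability at most $n^{A-\delta c}\le1/n$. □

The rate $n^{-\delta}$ does not depend on $T$. For example, with uniform input and $T=n^{0.9}$, the monitor names $n^{0.91}$ positions, and an adversary may then rewrite about $n^{0.99}$ randomly selected others.

Next we show that $J$ contains what the answer depends on.

**Corollary 3.2.** Suppose that on every prompt $x(z)$ the transformer outputs $f(z)$ with probability at least $1-\beta$. If $z$ is typical, $|W|<c$ and $f(z^W)\ne f(z)$, then $J$ meets $W$ with probability at least $1-2\beta$ over the trace.

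*Proof.* The two trace distributions are at distance at least $1-2\beta$, and $W$ is too small to contain a member of $\mathcal F$. Apply Proposition 3.1. □

For a nonconstant monotone $f$, a *witness* in $z$ is a minimal set of true facts that forces $f=1$. If $z$ has two disjoint witnesses, no single fact changes the answer. The trace still exposes a witness.

**Corollary 3.3.** In the setting of Corollary 3.2, let $f$ be nonconstant and monotone, and let a typical $z$ have $r$ witnesses, where $1\le r<c$. Let $\varphi_j$ be the fraction of the $j$-th witness that lies outside $J$. Then $\mathbb E[\min_j\varphi_j]\le(2\beta)^{1/r}$. In particular, if the transformer makes no errors, $J$ contains an entire witness.

*Proof.* Form $W$ by choosing one uniform element from each witness, independently. Then $f(z^W)=0$ and $|W|<c$. Hence $\mathbb E[\prod_j\varphi_j]=\Pr[W\cap J=\emptyset]\le2\beta$. Now use $(\min_j\varphi_j)^r\le\prod_j\varphi_j$ and Jensen's inequality. □

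**Limits of the theorem** Simple examples show why the statement has this form.

- A model that copies $T$ facts forces $|J|\ge T$.
- The family $\mathcal F$ is needed. One step can test whether any of $\Theta(n/\log n)$ disjoint blocks of $2\log n$ bits is all ones. Typically none is, and then every block contains an edit that affects the trace.
- Some inputs must be excluded. For the AND function at $1^n$, every fact matters.
- A precision bound is needed. With logarithmic precision, one step computes PARITY (Li et al., 2024).

## 4 DECODING INTERMEDIATE STEPS

### 4.1 Pointer chasing

Fix $D=D(n)$ with $(\log n)^{\omega(1)}\le D\le n^{o(1)}$. Let $w=2^\ell$ be the largest power of two with $(D\ell+1)w\le n$, so that $w=n^{1-o(1)}$. An input $x\in\{0,1\}^n$ lists tables $\pi_1,\dots,\pi_D:\{0,1\}^\ell\to\{0,1\}^\ell$ and $\pi_{D+1}:\{0,1\}^\ell\to\{0,1\}$. Any remaining bits are ignored.

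Put $v_0=0^\ell$ and $v_i=\pi_i(v_{i-1})$. The language HOP consists of the inputs with $\pi_{D+1}(v_D)=1$. Each bit of $v_i$ is a table lookup, so Theorem 2.1 gives
$$\mathsf{HOP}\in\mathsf{CoT}[D\log n,\mathsf{poly}(n)].$$

A model need not write the hops $v_i$ in any recognizable form. Nevertheless, a short trace gives them away.

**Theorem 4.1.** *Let $x$ be uniform, and fix $\varepsilon,\delta>0$.*

1. *Suppose a transformer family decides HOP in $T$ steps with error at most $\beta$ on every input. There is an $\mathsf{AC}^0$ circuit that maps $x$ and the trace to a list of at most $T^{1+\varepsilon}\,\mathrm{polylog}(n)$ pairs, such that for a $1-o(1)$ fraction of inputs $x$ and every $i\le D$, the list contains $(i,v_i)$ with probability at least $1-2\beta$.*
2. *Let $D/2\le i\le D$, and let a randomized $\mathsf{AC}^0$ circuit map $x$ and $\mathsf{HOP}(x)$ to a list. The probability that the list has at most $n^{1-\delta}$ elements and contains $v_i$ is $o(1)$.*

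*Proof Sketch.* For almost every $x$, each table entry on the path contains a bit that changes the answer, so Corollary 3.2 gives the first part. For the second, follow another path from a random start. Swapping the pointers of the two paths at chosen layers turns telling them apart into a parity problem. A list containing $v_i$ must therefore also contain the node reached from the random start, which a short list rarely does. The details are in Appendix B. □

### 4.2 The cost of zero knowledge

Zero knowledge asks that whatever a monitor learns from the trace can be simulated without it. We use a weak constant-depth form of this requirement. The simulator receives the answer, may depend on the monitor, and may have constant error.

**Definition 4.1.** A family deciding a language $\mathcal L$ has *zero-knowledge CoT* if, for every $\mathsf{AC}^0$ family $\mathsf M$ with one output bit, there is a randomized $\mathsf{AC}^0$ family $\mathsf S$ such that
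$$\big|\Pr[\mathsf M(x,Y(x),a)=1]-\Pr[\mathsf S(x,\mathcal L(x),a)=1]\big|\le1/20$$
for all inputs $x$ and all questions $a$ of at most $\log n$ bits.

**Theorem 4.2.** *Every transformer family that decides HOP with error at most $1/3$ and has zero-knowledge CoT uses at least $n^{1-o(1)}$ steps, with any tool.*

*Proof.* Suppose that $T\le n^{1-\delta}$ for some $\delta>0$ and infinitely many $n$. Apply Theorem 3.1 to uniform inputs with $c=2$ and $\varepsilon=\delta/2$. For these $n$ and typical $x$, we have $|J|\le n^{1-\delta/3}$.

Let $\mathsf M(x,y,a)$ test whether $J$ contains the position of the bit $\pi_{D+1}(a)$, and let $\alpha(a)$ be its acceptance probability. Then $\sum_a\alpha(a)\le n^{1-\delta/3}$, and $\alpha(v_D)\ge1/3$ by Corollary 3.2. The simulator accepts $v_D$ with probability more than $0.28$. It accepts any $a$ with $\alpha(a)\le1/20$ with probability at most $0.1$.

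For each $a$, run $n$ independent copies of the simulator and apply Theorem 2.3 with $\tau=n/8$. By the Chernoff bound, with probability $1-o(1)$ the accepted values include $v_D$ and number at most $20n^{1-\delta/3}$. This contradicts part 2 of Theorem 4.1. □

Thus a budget of, say, $\sqrt n$ tokens is ample for solving HOP and too small for solving it in zero knowledge.

## 5 LOWER BOUNDS BEYOND SENSITIVITY

Encode an $N$-vertex graph by its $n=\binom N2$ adjacency bits. The problem $k$-CLIQUE has a DNF with at most $N^k$ terms. Any function with an $\mathsf{AC}^0$ reduction to it therefore has average sensitivity $(k\log N)^{O(1)}$ (Boppana, 1997). For polylogarithmic $k$, Theorem 4.5 and Proposition 4.1 of Anonymous (2026) can give at most a polylogarithmic bound. Explanations give a nearly linear one.

**Theorem 5.1.** *Let $k\to\infty$ with $k\le N^{1-\delta}$ for a constant $\delta>0$. Every transformer family that decides $k$-CLIQUE with error at most $1/3$, with any tool, needs $T\ge N^{2-o(1)}/k^2$ steps. If $k\ge4\log N$, it needs $T\ge N^2/(k^2\,\mathrm{polylog}\,N)$.*

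*Proof.* Let $z$ be a random graph with edge probability $\eta=\min\{1/2,N^{-4/k}\}$. This is a source because $k\to\infty$. Choose $c$ with $\delta\sqrt{2c}\ge2A+1$. The expected number of $k$-cliques is at most $N^k\eta^{k(k-1)/2}\le N^{2-k}$, so we may fix a typical $z$ with no $k$-clique.

For a set $K$ of $k$ vertices, let $W_K$ be the edit that adds the missing edges inside $K$. It changes the answer, so by Proposition 3.1 it affects the trace with probability at least $1/3$. Hence some trace $y$ is affected by $W_K$ for at least a third of all $K$. Take the explanation of $(z,y)$ from part 2 of Theorem 3.1.

A uniform $K$ contains $v$ given vertices with probability at most $(k/N)^v$. Each member of $\mathcal F$ spans at least $\sqrt{2c}$ vertices. Therefore
$$\frac13\le|J|\frac{k^2}{N^2}+n^AN^{-\delta\sqrt{2c}}\le T\Lambda^C\frac{k^2}{N^2}+\frac1N.$$
Finally, $\Lambda=N^{o(1)}$, and $\Lambda=O(\log N)$ when $k\ge4\log N$. □

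For constant $k$ the problem is in $\mathsf{AC}^0$ and takes $O(1)$ steps. For every $k\to\infty$ with $k\le N^{o(1)}$ it takes $n^{1-o(1)}$ steps. With tools this exponent is optimal, since the model can copy the graph and ask.

## 6 CONCLUSIONS

For constant-depth, constant-precision transformers on prompts made of independent random facts, a trace of length $T$ exposes a set of about $T$ facts that accounts for it. A constant-depth monitor with access to the weights finds this set, whatever code the model uses. In this setting, a limit on the length of the CoT gives a provable form of oversight.

Three questions remain. Our monitor inspects internal gates of the forward pass: can explanations of sampled traces be found from next-token distributions alone? Can the exponent $1+\varepsilon$ be reduced to 1 in constant depth? Finally, which restrictions on attention would restore the theorem at logarithmic precision?

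## REFERENCES

M. Ajtai and M. Ben-Or. A theorem on probabilistic constant depth computations. *STOC*, 1984.

Anonymous. The impact of randomness in CoT: Addressing stochasticity in formal models. Submitted to ICLR 2027, 2026.

R. Boppana. The average sensitivity of bounded-depth circuits. *Information Processing Letters*, 1997.

J. Brown-Cohen, D. Lindner, and R. Shah. Quantifying the necessity of chain of thought through opaque serial depth. arXiv:2603.09786, 2026.

L. Bürger et al. Chain of thought monitoring can fail even when CoT is necessary. arXiv:2610.18105, 2026.

A. Chattopadhyay and R. Santhanam. Lower bounds on interactive compressibility by constant-depth circuits. *FOCS*, 2012.

L. Chen, Z. Li, K. Lyu, B. Peng, and H. Wu. The information bottleneck of chain-of-thought and how latent CoT overcomes it. OpenReview, 2026.

Y. Chen and J. Flum. Some lower bounds in parameterized AC⁰. *MFCS*, 2016.

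S. Coretti, Y. Dodis, S. Guo, and J. Steinberger. Random oracles and non-uniformity. *EUROCRYPT*, 2018.

S. Emmons et al. When chain of thought is necessary, language models struggle to evade monitors. arXiv:2507.05246, 2025.

P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 1960.

P. Harsha, T. Molli, and A. Shankar. Criticality of AC⁰-formulae. *CCC*, 2023.

J. Håstad. On the correlation of parity and small-depth circuits. *SIAM Journal on Computing*, 2014.

Y. Ishai and Y. Song. Leakage-tolerant circuits. *EUROCRYPT*, 2024.

A. Karchmer. Chains of unintelligible thought: Cryptographic foundations and agentic risks. arXiv:2612.00105, 2026.

T. Korbak et al. Chain of thought monitorability: A new and fragile opportunity for AI safety. arXiv:2507.11473, 2025.

Z. Li, H. Liu, D. Zhou, and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. *ICLR*, 2024.

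Y. Ma and Y. Song. Leakage-tolerant circuits against AC⁰ leakage. Cryptology ePrint Archive 2026/1154, 2026.

M. Parnas and D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoretical Computer Science*, 2007.

V. Rödl and A. Ruciński. Threshold functions for Ramsey properties. *Journal of the AMS*, 1995.

B. Rossman. On the constant-depth complexity of k-clique. *STOC*, 2008.

B. Rossman. Criticality of regular formulas. *CCC*, 2019.

L. Stockmeyer. The complexity of approximate counting. *STOC*, 1983.

D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.

## A PROOF OF THE MONITORING THEOREM

We prove a statement about circuits that receive advice depending on their input. Appendix A.5 derives Theorem 3.1 from it.

**Theorem A.1.** *Let $\Phi(z,u)$ be an $\mathsf{AC}^0$ family with one output bit, and let $z$ be distributed as in Definition 2.1. There is a constant $A$, depending only on the size of $\Phi$, with the following property. Fix $c\ge2$ and $\varepsilon>0$. Let $t=t(n)\ge1$ be an integer, and let $U$ be any set of at most $2^t$ strings.*

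*There is an $\mathsf{AC}^0$ family that, with probability at least $1-n^{-t}$ over $z$, maps $(z,u)$ for every $u\in U$ to a set $J$ and a family $\mathcal F$ of $c$-element sets such that:*

- *$|J|\le t^{1+\varepsilon}\Lambda^{O(1)}$ and $|\mathcal F|\le n^A$;*
- *every $W$ with $\Phi(z^W,u)\ne\Phi(z,u)$ meets $J$ or contains a member of $\mathcal F$.*

*For the same $z$ and $u$, such a pair exists with $|J|\le t\Lambda^{O(1)}$.*

If $t>n$, take $J=[m]$ and $\mathcal F=\emptyset$. So assume $t\le n$. Decreasing $\varepsilon$ strengthens the statement, so assume also $\varepsilon\le1/(4c)$. Put $q=2c$.

**Gates** Replace each AND or OR gate of $\Phi$ by a chain of gates of fan-in two. Let $\mathcal G$ be the set of gates of the new circuit, including its inputs. Fix a constant $a$ with $|\mathcal G|\le n^a$, and set $A=a+1$.

The new circuit may be deep. However, each new gate computes the AND or OR of some inputs of an original gate. Thus *each gate in $\mathcal G$ is separately computable* within one common constant depth and polynomial size. Once $u$ is fixed, we regard the gates as functions of $z$.

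**Active sets** For $S\subseteq[m]$, define $\partial_Sg(z)=\bigoplus_{R\subseteq S}g(z^R)$. Möbius inversion gives
$$g(z^V)=g(z)\oplus\bigoplus_{\emptyset\ne S\subseteq V}\partial_Sg(z).\tag{1}$$
A set is *small* if it has between 1 and $q$ elements. It is *active* for $g$ if it is small and $\partial_Sg(z)=1$.

### A.1 Many disjoint sensitive sets are unlikely

**Lemma A.1.** Let $h$ have a circuit whose size and depth give the parameter $\kappa\ge1$ in Theorem 2.2. Put $\theta=(\eta/(2\kappa))^q$. If $\theta b\ge8$, the probability that $h$ has $b$ disjoint small sensitive sets at $z$ is at most $2\cdot2^{-\theta b/2}$.

*Proof.* Sample $z$ in three stages, independently for each coordinate.

1. Declare $i$ *open* with probability $2\eta$. Otherwise fix it, choosing the value 1 with probability $(\Pr[z_i=1]-\eta)/(1-2\eta)$.
2. Apply $R_p$ with $p=1/(2\kappa)$ to the open coordinates.
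3. Fill the free coordinates with uniform bits.

This produces the correct distribution. Let $\rho$ be the restriction after the second stage. The first stage does not increase the size or depth of the circuit, so Theorem 2.2 gives
$$\Pr[\mathrm{DT}(h|_\rho)\ge\theta b/2]\le2^{-\theta b/2}.$$

Now condition on a value of $z$ that has $b$ disjoint small sensitive sets, and fix such sets. By Bayes' rule, the coordinates are free in $\rho$ independently, each with probability at least $\eta p$. Let $X$ count the chosen sets that are entirely free. It is a sum of independent indicators with $\mathbb EX\ge\theta b\ge8$. By Chebyshev's inequality, $X\ge\theta b/2$ with probability at least $1/2$.

On input $z$, a decision tree for $h|_\rho$ must query each of these $X$ sets. So $\mathrm{DT}(h|_\rho)\ge X$, and the lemma follows. □

### A.2 One deletion set repairs all gates

**Lemma A.2.** There is $L$ with $2\le L\le\Lambda^{O(1)}$ such that the following holds with probability at least $1-n^{-t}$ over $z$. For every $u\in U$, there is a set $J_0$ with $|J_0|\le Lt$ such that each gate has

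1. at most $L$ active sets disjoint from $J_0$, and
2. at most $Lt^q$ active sets in total.

*Proof.* A *shift* of a gate $g$ is a function $z\mapsto g(z^R)$ with $|R|<q$. For each $u$ there are at most $n^{a+q}$ shifts.

Consider all conjunctions of $t$ conditions, each prescribing the value of one shift, with the same $u\in U$ throughout. There are at most $2^t(2n^{a+q})^t$ of them. They have circuits of a common polynomial size and constant depth. Hence Lemma A.1 applies to all of them with one $\kappa=\mathrm{polylog}(n)$, and $1/\theta\le\Lambda^{O(1)}$. Put
$$M=\lceil2\theta^{-1}(a+q+4)\log n\rceil.$$
The probability that some such conjunction has $tM$ disjoint small sensitive sets at $z$ is at most
$$(4n^{a+q})^t\cdot2\,n^{-(a+q+4)t}\le n^{-t}.$$
Fix $z$ outside this event, and fix $u\in U$.

A *bundle* consists of a shift and $M$ disjoint small sets that are sensitive for it at $z$. Its *support* is the union of these sets. There cannot be $t$ bundles with disjoint supports. Otherwise, the conjunction requiring their shifts to keep their values at $z$ would be sensitive to all $tM$ sets.

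Take a maximal collection of bundles with disjoint supports, and let $J_0$ be the union of the supports. Then $|J_0|\le qMt$. By maximality, every shift has fewer than $M$ disjoint small sensitive sets outside $J_0$. It follows that every shift has fewer than $M+|J_0|\le(q+1)Mt$ disjoint small sensitive sets in total.

It remains to pass from sensitive sets to active sets.

*Claim.* If $g$ has more than $q\cdot q!\,(2^qb)^q$ active sets inside a set $X$, then some shift of $g$ has $b$ disjoint small sensitive sets inside $X$.

By Theorem 2.4, some $2^qb$ of the active sets have equal size and form a sunflower. Write them as $Z\cup P_j$, where $Z$ is the core and the petals $P_j$ are nonempty and disjoint. In particular $|Z|<q$. For each $j$,
$$1=\partial_{Z\cup P_j}g(z)=\bigoplus_{R\subseteq Z}\partial_{P_j}g(z^R).$$
So $\partial_{P_j}g(z^R)=1$ for some $R\subseteq Z$. Then $V\mapsto g(z^{R\cup V})$ is not constant on subsets of $P_j$, and some nonempty subset of $P_j$ is sensitive at $z$ for the shift by $R$. At least $b$ petals share the same $R$. This proves the claim.

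Apply the claim with $X=[m]\setminus J_0$ and $b=M$, and then with $X=[m]$ and $b=(q+1)Mt$. Both conclusions follow with $L=q\cdot q!\,(2^q(q+1)M)^q$. □

From now on, fix $z$ as in Lemma A.2 and $u\in U$. Since $\Lambda=n^{o(1)}$, we may assume $L\le n^{1/(4c)}$.

### A.3 From small edits to all edits

Given $J\subseteq[m]$, call an active set *live* if it is disjoint from $J$. Let $H_g$ be the union of the live sets of $g$. The next induction adapts an idea of Rossman (2008).

**Lemma A.3.** Suppose that $W\cap J=\emptyset$ and $|W\cap H_g|<c$ for every gate $g$. Then, for every $g$, the value $g(z^V)$ for $V\subseteq W$ depends only on $V\cap H_g$.

*Proof.* We use induction along the circuit. Bits of $u$ are constant. For the input gate $z_i$, if $i\in W$ then $\{i\}$ is live, so $i\in H_g$.

Let $g$ have inputs $g_1$ and $g_2$, taking $g_1=g_2$ for a negation. By induction, $g(z^V)=g(z^{V\cap X})$, where $X=W\cap(H_{g_1}\cup H_{g_2})$. We have $|X|<2c=q$. Expand $g(z^{V\cap X})$ using (1). Each nonempty $S$ that contributes is small, active and disjoint from $J$. Hence it is contained in $H_g$. □

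Call $J$ *adequate* if $|H_g|\le n^{1/c}$ for every gate and the output gate has no live set. For an adequate $J$, let $\mathcal F$ consist of all $c$-element subsets of the sets $H_g$. Then $|\mathcal F|\le n^a\cdot n=n^A$.

If $W$ avoids $J$ and contains no member of $\mathcal F$, Lemma A.3 applies. The output gate has $H_g=\emptyset$, so $\Phi(z^W,u)=\Phi(z,u)$. It therefore suffices to find a small adequate set.

Let $J_1$ be $J_0$ together with one element from each active set of the output gate that avoids $J_0$. Then $|J_1|\le2Lt$, and $J_1$ meets every active set of the output gate. With $J=J_1$, every gate has $|H_g|\le qL\le n^{1/c}$. So $J_1$ is adequate, which proves the last sentence of Theorem A.1.

### A.4 Finding an adequate set in constant depth

The monitor first evaluates every gate on every $z^R$ with $|R|\le q$, using the separate constant-depth circuit for that gate. This determines all active sets in constant depth and polynomial size. It then starts from $J=\emptyset$ and runs two phases. The sets $J_0$ and $J_1$ appear only in the analysis.

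**Phase 1: making every $H_g$ small** Put $\xi=n^{1/(2c)}$. We ensure that each gate has at most $2\xi$ live sets, which gives $|H_g|\le2q\xi\le n^{1/c}$.

If $Lt^q\le\xi$, this already holds by Lemma A.2, and the phase is skipped. Otherwise $t^q>\xi/L\ge n^{1/(4c)}$, and $\Delta=t^\varepsilon$ satisfies
$$n^{\varepsilon/(4cq)}\le\Delta\le n^{1/(4c)}\le\xi/L.\tag{2}$$

Initially all gates are *pending*. A *pair* is a pending gate together with one of its live sets. The *degree* of a fact is the number of pairs whose set contains it. Each round has a predetermined upper bound $B$ on the number of pairs, starting with $B=n^{a+q}$. A round has two steps, each implemented in parallel using Theorem 2.3.

1. Retire every pending gate with at most $\xi$ live sets, and none with at least $2\xi$.
2. Put $\tau=B/(Lt\Delta)$. Add to $J$ every fact whose degree is now at least $2\tau$, and none whose degree is at most $\tau$.

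The degrees sum to at most $qB$. So the second step adds at most $qB/\tau=qLt\Delta$ facts.

After the first step, each pending gate has more than $\xi$ live sets, of which at most $L$ avoid $J_0$. By (2), at most $BL/\xi\le B/\Delta$ pairs avoid $J_0$. Any other pair that survives the second step contains a fact of $J_0$ that was not added, and that fact had degree less than $2\tau$. The number of surviving pairs is thus at most
$$B/\Delta+2\tau Lt=3B/\Delta.$$
We use this as the bound for the next round.

By (2), the bound falls below 1 after a constant number of rounds. At that point pending gates have no live sets, and retired gates have fewer than $2\xi$. Enlarging $J$ later preserves this.

**Phase 2: clearing the output gate** Now the degree of a fact counts only the live sets of the output gate that contain it. By Lemma A.2, there are initially at most $B=(Lt)^q$ such sets. Repeat the second step above with
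$$\tau=\frac{B}{4(Lt)^{1+\varepsilon}}.$$
A round adds at most $4q(Lt)^{1+\varepsilon}$ facts. Every live set meets $J_1$, so at most $2\tau|J_1|\le B/(Lt)^\varepsilon$ survive. We use this as the next bound. After $\lfloor q/\varepsilon\rfloor+1$ rounds, no live set remains.

The final $J$ is adequate and has size $O((Lt)^{1+\varepsilon})$. There are constantly many rounds, each of constant depth and polynomial size. The indicator vectors of the sets $H_g$ and of $\mathcal F$ are then computed by AND and OR gates. This proves Theorem A.1. □

### A.5 From circuits to transformers

Let $u=(y,P)$ encode a possible trace and a candidate profile, padded to a fixed polynomial length. Let $U$ be the set of these encodings. There are $2^{O(T)}$ possible traces and a profile has $O(T)$ bits, so $|U|\le2^t$ for an integer $t$ with $T\le t=O(T)$. Define
$$\Phi(z,(y,P))=[\,P(z,y)=P\,].$$

By Theorem 2.1, the distributions after all prefixes of $y$ can be computed in parallel in $\mathsf{AC}^0$. We store each entry of $P$ at the position of the corresponding token, and ignore positions marked as tool replies. Hence $\Phi$ is in $\mathsf{AC}^0$, and it never evaluates the tool.

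Given $(z,y)$, the monitor computes $P=P(z,y)$ and runs the circuit of Theorem A.1 on $(z,(y,P))$. For this advice, $W$ affects $y$ exactly when it changes the value of $\Phi$. Both parts of Theorem 3.1 follow. □

## B POINTER CHASING PROOFS

### B.1 Decoding from the trace

We prove part 1 of Theorem 4.1. Apply Theorem 3.1 to uniform inputs with $c=2$. List $(i,v)$ whenever $J$ contains a bit of the entry $\pi_{i+1}(v)$. For typical $x$, the list has size at most $\lambda=T^{1+\varepsilon}\Lambda^C$. Using Theorem 2.3, discard every list of size at least $2\lambda$ and keep every list of size at most $\lambda$.

By Corollary 3.2, it suffices to show that for almost all $x$, each entry $\pi_{i+1}(v_i)$ contains a bit whose flip changes the answer. This is always true for $i=D$.

For $i<D$, condition on $\pi_1,\dots,\pi_{i+1}$. Consider the $\ell+1$ paths starting in layer $i+1$ from $v_{i+1}$ and from its $\ell$ neighbors in Hamming distance. Any two of them merge with probability at most $D/w$. If none merge, their final bits are independent and uniform, and they all agree with probability $2^{-\ell}=1/w$. If they do not all agree, some bit of the entry changes the answer. Summing over $i$, the failure probability is at most
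$$D\,\frac{(\ell+1)^2D+1}{w}=o(1).\qquad\square$$

### B.2 Hardness without the trace

We prove part 2 of Theorem 4.1. By averaging, fix the random bits of the circuit. Put $\lambda=n^{1-\delta}$. Run the circuit with both possible answers, discard long lists as in Appendix B.1, and take the union. This gives an $\mathsf{AC}^0$ list $Q(x)$ with $|Q(x)|\le4\lambda$ for every $x$. It contains $v_i$ whenever the original circuit succeeds, so it suffices to show $\Pr[v_i\in Q(x)]=o(1)$.

Choose an independent uniform start $v_0'$, and put $v_j'=\pi_j(v_{j-1}')$. Let $E$ be the event that $v_j\ne v_j'$ for all $j\le i$. Then $\Pr[\neg E]\le(D+1)/w$.

Similarly, the paths from two independent uniform starts agree at layer $i$ with probability at most $(D+1)/w$. Apply the Cauchy–Schwarz inequality for each fixed $x$, and then Jensen's inequality. This gives
$$\Pr[v_i'\in Q(x)]\le\sqrt{4\lambda(D+1)/w}=o(1).\tag{3}$$

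For $(x,v_0')\in E$ and $s\in\{0,1\}^i$, obtain $x_s$ by swapping the entries $\pi_j(v_{j-1})$ and $\pi_j(v_{j-1}')$ for every $j$ with $s_j=1$. This preserves the unordered pair $\{v_j,v_j'\}$ in each layer $j\le i$. Thus, for fixed $s$, the map $(x,v_0')\mapsto(x_s,v_0')$ is an involution of $E$ and preserves the uniform measure. It exchanges the two nodes reached in layer $i$ exactly when $s$ has odd weight. Consequently,
$$\Pr[E,\ v_i\in Q(x)]-\Pr[E,\ v_i'\in Q(x)]=\mathbb E_{x,v_0'}\Big[\mathbf 1_E\ \mathbb E_s\big[(-1)^{|s|}(h(s)-h'(s))\big]\Big],\tag{4}$$
where $h(s)=[v_i\in Q(x_s)]$ and $h'(s)=[v_i'\in Q(x_s)]$, with $v_i$ and $v_i'$ computed in $x$.

Each bit of $x_s$ depends on at most one bit of $s$. So $h$ and $h'$ have constant-depth circuits of size $\mathsf{poly}(n)$. Apply $R_p$ with $p=1/(2\kappa)=1/\mathrm{polylog}(n)$ to either function. By the Chernoff bound, at least $pi/2$ variables remain free, except with probability $e^{-pi/8}$. By Theorem 2.2, the decision-tree depth is less than $pi/2$, except with probability $2^{-pi/2}$. When both hold, the restricted function has zero correlation with parity.

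The absolute value of (4) is therefore at most $2(e^{-pi/8}+2^{-pi/2})$. This is $o(1)$, because $i\ge D/2$ is superpolylogarithmic. Together with (3) and $\Pr[\neg E]=o(1)$, it gives $\Pr[v_i\in Q(x)]=o(1)$. □
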